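# Copula Correlation: Minimax Estimation When the Density Is Smooth Only Below a Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding and Li (2013) proved that the copula correlation (Ccor) can be estimated with error $O(n^{-1/4})$ if the marginals are known and the bivariate copula density is Lipschitz wherever it lies below a threshold $M>1$. We determine how the minimax risk depends on $M$, for Hölder exponents $0<s\le1$ and dimensions $d\ge2$. Uniformly consistent estimation is possible exactly when $M\ge1$. At $M=1$ the mass in excess of independence may be rough or singular. For $d>2s$ the minimax rate is then $(n\log^3n)^{-s/(2s+d)}$, and we find the rate up to constants uniformly over all $M>0$. In the bivariate Lipschitz case the rate is $n^{-1/4}(\log n)^{-3/4}$ on the class of Ding and Li, and $n^{-1/4}(\log n)^{-3/4+o(1)}$ at $M=1$. One estimator, based on ranks and not depending on $M$, attains all the upper bounds.

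## 1. INTRODUCTION

A search for related variables in a large data set needs a dependence measure that does not favor one shape of relationship over another. Reshef et al. (2011) called this property equitability, and Kinney and Atwal (2014) formalized it. Ding and Li (2013) argued for the copula correlation, which is the total variation distance between the copula and independence. Ding et al. (2017) developed this measure for feature ranking.

Part of the case for Ccor is statistical. Common copula densities are unbounded, so Ding and Li assumed a Lipschitz condition only where the density is below a threshold $M>1$. On that class mutual information has infinite minimax risk, while their Theorem 2 gives a kernel estimator of Ccor with risk $O(n^{-1/4})$. They left open the optimal rate and the case of unknown marginals. Their proof also needs a fixed gap between $M$ and $1$, although Ccor is determined by the density below level $1$.

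The closest results on rates assume smoothness of the whole function. In Gaussian white noise, Lepski, Nemirovski and Spokoiny (1999) estimated the $L_1$ norm of an $s$-Hölder signal at the rate $(n\log n)^{-s/(2s+1)}$. Juditsky and Nemirovski (2002) treated the norm of its negative part. Han, Jiao and Mukherjee (2020) proved that this rate is sharp for the $L_1$ norm over Besov balls $B^s_{p,\infty}$ with $p<\infty$, and left the Hölder case open. For the excess mass of a density, of which Ccor is an instance, Butucea, Mougeot and Tribouley (2007) obtained the upper bound $(n\log n)^{-s/(2s+d)}$.

We obtain a faster rate than $(n\log n)^{-s/(2s+d)}$ with no smoothness above level $1$ and with unknown marginals. We also show that, for $d>2s$, smoothness slightly above level $1$ improves the rate further, and we find the whole transition.

Several of our tools are known. Unbiased estimation of an approximating polynomial, and the dual method of moment matching, come from Lepski et al. (1999) and Cai and Low (2011). The gain from approximating near the endpoint of an interval appears in the one-sided contamination model of Carpentier et al. (2021), who found a $(\log n)^{-3/2}$ rate for a minimum of Gaussian means. In our problem the data cannot locate the relevant endpoint accurately enough. The main new device is a product of polynomial cutoffs at nested scales, in which the coarser factors suppress the growth of the finer ones.

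Section 2 defines the classes. Section 3 states the lower and upper bounds and explains them. Section 4 contains the proofs, and Section 5 discusses what remains open.

## 2. COPULA CORRELATION AND THE SMOOTHNESS CLASSES

Let $X_1,\dots,X_n$ be independent copies of a random vector in $\mathbb R^d$, $d\ge2$, with continuous marginals. Applying the marginal distribution functions gives $U_1,\dots,U_n$, whose common law is the copula $C$. Let $\Pi$ be the uniform law on $[0,1]^d$, and let $c$ be the density of the absolutely continuous part of $C$. With $x_\pm=\max(\pm x,0)$,
$$
\mathrm{Ccor}(C)=\sup_E|C(E)-\Pi(E)|=\int(1-c)_+ .
$$
Fix $0<s\le1$ and $L>0$. We call $q$ *$L$-Hölder* if $|q(u)-q(v)|\le L\|u-v\|^s$ for all $u,v$.

**Definition 1.** For $M>0$, the class $\mathfrak C(M)$ consists of the copulas
$$
C(du)=q(u)\,du+\nu(du),
$$
where $0\le q\le M$ is $L$-Hölder and $\nu$ is any nonnegative measure concentrated on $\{q=M\}$.

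Thus $q=\min(c,M)$ almost everywhere, and $\nu$ may be singular. The classes grow as $M$ decreases.

Ding and Li take $s=1$, $d=2$ and a fixed $M>1$. They require $c$ to be continuous and $L$-Hölder on $\{c<M\}$. Then $\min(c,M)$ is $L$-Hölder, as one sees by following a segment to its first point with $c=M$. Their class is therefore the part of $\mathfrak C(M)$ with continuous densities.

## 3. STATISTICAL ERROR AS A FUNCTION OF THE THRESHOLD

Write $\ell=\log n$ and $\lambda=(2s+d)/(4s)$. We have $\lambda\ge1$, with equality only for $(s,d)=(1,2)$. Put
$$
\delta=(\ell/n)^{s/(2s+d)},\qquad \delta_*=(n\ell^3)^{-s/(2s+d)}=\delta\,\ell^{-1/\lambda},\qquad b=\min\{\delta,\max(M-1,\delta_*)\},
$$
and
$$
e_n(M)=\frac b\ell\Big(\frac\delta b\Big)^{\lambda}=n^{-1/4}(\log n)^{-3/4}\,b^{-(d-2s)/(4s)}. \tag{1}
$$
The letter $B$ denotes positive constants that may change from line to line. These constants, the integer $n_0$, and the constants in $\lesssim$ and $\asymp$ depend only on $s,d,L$. In particular, $M$ may vary with $n$.

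### 3.1. A Lower Bound for Every Threshold

**Theorem 1.** *For all $n\ge n_0$, all $M>0$ and every estimator $T$ based on $U_1,\dots,U_n$,*
$$
\sup_{C\in\mathfrak C(M)}\mathbb E|T-\mathrm{Ccor}(C)|\ \gtrsim\ (1-M)_++e_n(M).
$$
*The bound remains true if the supremum is restricted to copulas with continuous densities.*

To see where (1) comes from, consider a cube of side $h$ with $h^s\asymp b$. Inside it the density can fall below the threshold only by about $b$. It can, however, rise by about $A=\sqrt{\ell/(nh^d)}$ without standing out among the other cubes. The kink of $(1-c)_+$ then lies at distance $b$ from one end of an interval of length about $A$. Polynomials of degree $\ell$ approximate such a kink with error of order $\sqrt{bA}/\ell\asymp e_n(M)$. The proof is in Section 4.1.

### 3.2. One Rank-Based Estimator for All Thresholds

**Theorem 2.** *There is an estimator $\widehat{\mathrm{Ccor}}$, depending only on $s,d,L$ and the coordinatewise ranks of $X_1,\dots,X_n$, such that for all $n\ge n_0$ and all $M>0$,*
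$$
\sup_{C\in\mathfrak C(M)}\mathbb E|\widehat{\mathrm{Ccor}}-\mathrm{Ccor}(C)|\ \lesssim\ (1-M)_++w_n(M)\,e_n(M).
$$
*Here $w_n(M)=1$ if $d>2s$, and $w_n(M)=\exp\{B\sqrt{\log(\delta/b)}\}$ if $(s,d)=(1,2)$.*

For $d>2s$ the two theorems match at every $M$. This covers Lipschitz smoothness in all dimensions $d\ge3$, and every $s<1$ in all dimensions. The minimax risk, with known or unknown marginals, has the following order.

| Threshold | Minimax risk |
|---|---|
| $M\le1-\delta_*$ | $1-M$ |
| $1-\delta_*\le M\le1+\delta_*$ | $(n\log^3n)^{-s/(2s+d)}$ |
| $1+\delta_*\le M\le1+\delta$ | $n^{-1/4}(\log n)^{-3/4}(M-1)^{-(d-2s)/(4s)}$ |
| $M\ge1+\delta$ | $n^{-s/(2s+d)}(\log n)^{-(s+d)/(2s+d)}$ |

For $(s,d)=(1,2)$ we have $w_n(M)=1$ when $M\ge1+\delta$, and always $w_n(M)\le\exp(B\sqrt{\log\log n})$.

**Corollary 1.** *Let $s=1$ and $d=2$. On the class of Ding and Li, the minimax risk has exact order $n^{-1/4}(\log n)^{-3/4}$. On the larger class $\mathfrak C(1)$ it is $n^{-1/4}(\log n)^{-3/4+o(1)}$. For fixed $M<1$ it does not tend to zero.*

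The difficulty in Theorem 2 is that a pilot estimate locates the density only to within $\delta$, which can be much larger than $b$. A polynomial fitted on $[-b,A]$ can be enormous on $[-\delta,-b]$, and the pilot cannot exclude that range. We therefore multiply the polynomial by cutoffs evaluated at averages of the copula over nested cubes. If the density lies at depth $t$ below $1$, it is smooth on a cube of side about $t^{1/s}$. The cutoff at that scale is then small enough to cancel the growth of all the finer factors. Sections 4.2 and 4.3 give the construction and its analysis.

## 4. PROOFS

We use three classical facts. The first two are due to Bernstein (see DeVore and Lorentz, 1993, Chapter 4), and the third is the inequality of Efron and Stein (1981).

* **(F1)** A trigonometric polynomial $v$ of degree $D$ satisfies $\|v'\|_1\le D\|v\|_1$.
* **(F2)** A polynomial of degree $D$ bounded by $1$ on $[-1,1]$ has modulus at most $|w+\sqrt{w^2-1}|^D$ at $w\in\mathbb C$, where the branch of larger modulus is taken. Hence it is bounded by $e^{D\sqrt{2y}}$ at $\pm(1+y)$, $y\ge0$. By Cauchy's estimates, the absolute coefficients of a polynomial of degree $D$ bounded by $1$ on $[0,1]$ sum to at most $14^D$.
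* **(F3)** If $Y$ is a function of independent groups of observations, then $\mathrm{Var}\,Y\le\sum_g\mathbb E\,\mathrm{Var}(Y\mid\text{all groups except }g)$.

Throughout, $n$ is large.

### 4.1. Proof of Theorem 1

Let $h\le1/16$ be a power of $1/2$. Cut $S=[1/16,3/16]^2\times[0,1]^{d-2}$ into $1/(64h^d)$ cubes $I$ of side $h$, and set
$$
\psi_I(u)=\min\{1,4\,\mathrm{dist}(u,\mathbb R^d\setminus I)/h\},\qquad
\varphi_I(u)=\sum_{i,j\in\{0,1\}}(-1)^{i+j}\psi_I\big(u-(\tfrac i2,\tfrac j2,0,\dots,0)\big).
$$
The support $S_I$ of $\varphi_I$ consists of four cubes, and different supports have disjoint interiors. Integrating $\varphi_I$ in either $u_1$ or $u_2$ gives zero, so adding it to a density preserves all the marginals.

**The term $(1-M)_+$.** Let $M<1$ and consider $c=1+(1-M)\sum_I\pm\varphi_I$, with independent fair signs. Since $c\ge M$, these copulas belong to $\mathfrak C(M)$, as does $\Pi$. They share one value of Ccor, which is at least $2^{-d-5}(1-M)$. The mixture law of the sample agrees with $\Pi^n$ on the event that no $S_I$ contains two observations. For fixed $n$, the probability of this event tends to one as $h\to0$. The maximal risk is therefore at least $2^{-d-6}(1-M)$.

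**The copulas for the term $e_n(M)$.** Fix a Lipschitz function $g_0$ supported on $[0,1/2]$, with $|g_0|\le1$, $\int g_0=0$ and $g_0=1$ on $[1/16,3/16]$. Let $g_1=g_0(\cdot-1/2)$ and
$$
c_0(u)=1+b\,g_0(u_1)g_0(u_2)+\alpha\sum_{(i,j)\ne(0,0)}g_i(u_1)g_j(u_2).
$$
For a small constant $0<\alpha\le1/4$, this is an $(L/2)$-Hölder copula density with values in $[3/4,5/4]$. It equals $1+b$ on $S$ and $1+\alpha$ on the three translates of $S$.

Now take the smallest dyadic $h$ with $h^s\ge16b/L$, and put $A=2b(\delta/b)^{2\lambda}$. Then
$$
2b\le A\le2b\ell^2\to0,\qquad nh^dA^2\asymp\ell,\qquad \sqrt{bA}/\ell=\sqrt2\,e_n(M). \tag{2}
$$
For $\xi_I\in[-2b,A]$, let $c_\xi=c_0+\sum_I\xi_I\varphi_I$. This is a continuous copula density.

We check that it belongs to $\mathfrak C(M)$. A sum of the bumps with coefficients bounded by $2b$ is $(L/2)$-Hölder. If $b=\delta$, then $A=2b$, so $c_\xi$ itself is $L$-Hölder. If $b<\delta$, then $M\le1+b$. Since $c_\xi>1+b$ on the three translates of $S$,
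$$
\min(c_\xi,1+b)=\min(c_0,1+b)-\sum_I(\xi_I)_-\psi_I .
$$
This function is $L$-Hölder, so $c_\xi\in\mathfrak C(1+b)\subset\mathfrak C(M)$.

Let $Y$ be the value of $\psi_I$ at a uniform point of $I$. Then
$$
\mathrm{Ccor}(c_\xi)=\mathrm{Ccor}(c_0)+h^d\sum_I\Phi(\xi_I),\qquad \Phi(\xi)=\mathbb E(b+\xi Y)_-\in[0,b]. \tag{3}
$$
We have $\Pr(Y>y)=(1-y/2)^d$ for $0\le y<1$. Hence $\Phi=0$ on $[-b,A]$, and $\Phi'$ jumps by $2^{-d}$ at $-b$. On $[-2b,-b)$ we have $|\Phi'|\le1$ and $|\Phi''|\le d/b$.

**Two priors.** Put $\xi(\vartheta)=-2b+(A+2b)\sin^2(\vartheta/2)$, and define $\vartheta_0\in(0,\pi/3]$ by $\xi(\vartheta_0)=-b$. Note that $(\xi')^2=(\xi+2b)(A-\xi)$ and $|\xi''|\le A$. So the distributional second derivative of $\Phi\circ\xi$ on the circle consists of a density bounded by $BA$ and two atoms at $\pm\vartheta_0$, each of mass $\mu_0=2^{-d}\sqrt{b(A+b)}$.

For a large constant $B_0$, let $D=\lceil B_0\ell\rceil$ and consider the modulated Fejér kernel
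$$
v(\vartheta)=\cos(2D\vartheta)\,\frac{\sin^2(D\vartheta/2)}{D\sin^2(\vartheta/2)} .
$$
Its frequencies have absolute value strictly between $D$ and $3D$. Also $\|v\|_1\le2\pi$, $v(0)=D$, and $|v(2\vartheta_0)|\le(A+2b)/(Db)\le4\ell^2/D$. By (2), $A\le B\ell\mu_0$. Integrating by parts twice and taking $B_0$ large gives
$$
\int_{-\pi}^{\pi}\Phi(\xi(\vartheta))\,v''(\vartheta-\vartheta_0)\,d\vartheta\ \ge\ \mu_0(D-4\ell^2/D)-BA\ \ge\ \mu_0D/2 .
$$
Normalize the positive and negative parts of $v''(\vartheta-\vartheta_0)\,d\vartheta$, which have equal mass. Let $\pi_1,\pi_0$ be their images under $\xi(\cdot)$. These laws on $[-2b,A]$ have the same moments up to order $D$. By (F1), $\|v''\|_1\le18\pi D^2$, so
$$
\int\Phi\,d(\pi_1-\pi_0)\gtrsim\mu_0/D\asymp e_n(M).
$$
Draw the $\xi_I$ independently from $\pi_i$. By (3), the two prior means of Ccor differ by some $\Gamma\gtrsim e_n(M)\ge b/\ell$. Each prior standard deviation is at most $bh^{d/2}=o(\Gamma)$.

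**The two mixtures are close.** The probability of $S_I$ does not depend on $\xi$ and is at most $5h^d$. Condition on which observations fall in which $S_I$, and let $n_I$ be the counts. Both mixtures then factor over $I$.

Relative to sampling from $c_0$ restricted to $S_I$, the factor for $I$ has density $\int\prod_{r\le n_I}(1+\xi Z_r)\,\pi_i(d\xi)$. Here the $Z_r$ are the values of $\varphi_I/c_0$ at the observations. Under this reference law they are independent and centered, with $Z_r^2\le2$. Distinct products of the $Z_r$ are orthogonal, so the squared $L_2$ distance between the two factors is at most
$$
4\sum_{k>D}\binom{n_I}{k}(2A^2)^k .
$$
Its expectation is at most $4\sum_{k>D}(10nh^dA^2)^k/k!$. By (2), this is at most $n^{-4}$ when $B_0$ is large. There are at most $n$ cubes, so the total variation distance between the mixtures is at most $1/n$.

Averaging the risk over the two priors now gives the lower bound $\frac\Gamma2(1-\frac1n)-bh^{d/2}\gtrsim e_n(M)$. ∎

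### 4.2. The Polynomial Used in Theorem 2

This subsection is deterministic, and its constants depend only on $s$ and $d$. For a polynomial $P$, let $\|P\|$ be the sum of its absolute coefficients. Its *size* is $\max(\deg P,\log\|P\|)$. The size of a product is at most the sum of the sizes. The size of a sum of two polynomials exceeds the larger size by at most $\log2$.

The first lemma is obtained by smoothing with a Jackson kernel.

**Lemma 1.** *For $H\ge\rho\ge1$ and $k\ge1$, there is a polynomial $\phi=\phi_{\rho,H,k}$ of degree at most $Bk\sqrt{\rho H}$ such that*

* (a) $0\le\phi\le1$ *on* $[-\rho,H]$;
* (b) $1-\phi\le e^{-k}$ *on* $[-\rho,0]$;
* (c) $\phi(x)\le(ex)^{-k}$ *on* $[1,H]$;
* (d) $|\phi(x)|$ *and* $|1-\phi(x)|$ *are at most* $\exp(Bk\sqrt{\rho|x|})$ *for all* $x\le0$.

*Proof.* For $x\in[-\rho,H]$, define $\vartheta(x)\in[0,\pi]$ by $x+\rho=(H+\rho)\sin^2(\vartheta/2)$. Let $r=\lceil k\rceil+1$ and $D=\lceil40\sqrt{\rho H}\rceil$. Let $\zeta$ have density on $[-\pi,\pi]$ proportional to
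$$
\Big(\frac{\sin(Dw/2)}{D\sin(w/2)}\Big)^{2r}.
$$
The ratio is at least $2/\pi$ for $|w|\le\pi/D$, and its modulus is at most $\pi/(D|w|)$. Hence $\Pr(|\zeta|\ge y)\le(5/(Dy))^{2r-1}$. Put
$$
\phi(x)=\Pr\{\cos(\vartheta(x)+\zeta)\ge\cos\vartheta(1/2)\}.
$$
This is an even trigonometric polynomial in $\vartheta$ of degree at most $rD$, and so it is a polynomial in $x$ of that degree. Property (a) is clear.

For $x\in[-\rho,0]\cup[1,H]$,
$$
|\vartheta(x)-\vartheta(1/2)|\ge\frac{2\,|\sqrt{x+\rho}-\sqrt{1/2+\rho}\,|}{\sqrt{H+\rho}}\ge\frac{\sqrt{\max(x,1)}}{4\sqrt{\rho H}} .
$$
The probability that $|\zeta|$ reaches this distance is at most $(4\max(x,1))^{-k}$, which proves (b) and (c). Property (d) follows from (a) and (F2). ∎

The second lemma truncates a Taylor series by weighted degree. This device is familiar from high-dimensional approximation; see, for example, Cohen, DeVore and Schwab (2011). Give the monomial $y^\alpha$ the weight $\omega(\alpha)=\sum_{i\ge0}(i+1)\alpha_i$.

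**Lemma 2.** *For $N\ge1$ and any finite list of variables $y_0,y_1,\dots$, there is a polynomial $R$ with $\|R\|\le e^{BN}$, whose monomials have weight at most $BN$, such that*
$$
\Big|R(y)-\Big(\sum_i2^{-is}y_i\Big)_-\Big|\le\frac2N\qquad\text{whenever all }|y_i|\le1 .
$$

*Proof.* Let $F(x)=-x/2+\pi^{-1}\int_0^N(1-\cos tx)t^{-2}dt$. With $\infty$ in place of $N$ this equals $x_-$, so $|F(x)-x_-|\le1/N$ on $\mathbb R$. The $k$th Taylor coefficient of $F$ has modulus at most $N^k/k!$. Writing $F(\sum_i2^{-is}y_i)=\sum_\alpha F_\alpha y^\alpha$, we get
$$
\sum_\alpha|F_\alpha|\,2^{s\omega(\alpha)/2}\le\exp\Big(N\sum_i2^{-is}2^{(i+1)s/2}\Big)\le e^{B_1N}.
$$
Keep the terms with $2^{s\omega(\alpha)/2}\le e^{(B_1+1)N}$. The absolute values of the discarded coefficients sum to at most $e^{-N}\le1/N$. ∎

Set $a_j=2^{-js}$ and $A_j=2^{jd/2}$, so that $\sqrt{A_j/a_j}=a_j^{-\lambda}$. Given $\eta\ge0$, call a real vector $(f,\theta_0,\dots,\theta_J)$ *admissible* if

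* **(A1)** $\theta_j\ge f-a_j$ for all $j$;
* **(A2)** $\theta_j\le f+a_j$ whenever $f<\eta-a_j$;
* **(A3)** $\theta_j\le2^{(j-i)d}(\theta_i+2a_i)$ whenever $i\le j$ and $f\ge-a_i$.

After centering and scaling, $f$ will be the value of $q$ at a point, $\eta$ will be the threshold, and the $\theta_j$ will be averages of the copula over nested cubes.

**Proposition 1.** *There is a constant $B_*\ge32$ with the following property. Let $1<\gamma\le2$ and $\rho=B_*^{1/(\gamma-1)}$. Let $p\ge0$ be an integer and $N\ge1$, and suppose that $N=1$ or $\eta\ge5a_p$. Put*
$$
J=\min\{j:a_j\le a_p/N\},\qquad k_j=N(a_j/a_p)^\gamma .
$$
*For each $0\le m\le p$ there is a polynomial $P_m$ in the variables $z_j=\theta_j/A_j$, $m\le j\le J$, of size at most $B\rho\sum_{j=0}^pk_ja_j^{-\lambda}$, such that*
$$
|P_m-f_-|\le B\rho\,a_p/N
$$
*for every admissible vector with $f\ge-5a_m$ and $\theta_j\le3A_j$ for $m\le j\le J$.*

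*Proof.* No constant $B$ in this proof depends on $B_*$, $\rho$ or $\gamma$. Write $t=f_-$ and $H_j=\rho A_j/a_j$. Note that $a_p/(2N)\le a_J\le a_p/N$.

**Step 1: approximation at small depth.** We construct $Q$, of size at most $B\rho Na_p^{-\lambda}$, such that
$$
|Q-t|\le B\rho a_p/N\qquad\text{if }t\le\rho a_p/2, \tag{4}
$$
$$
|Q|\le a_p\exp\big(BN\sqrt{\rho t/a_p}\big)\qquad\text{if }t>\rho a_p/2. \tag{5}
$$
If $N=1$, take $Q=0$. Otherwise $\eta\ge5a_p$, and we put
$$
y_0=\frac{\theta_p}{\rho a_p},\qquad y_i=\frac{\theta_{p+i}-\theta_{p+i-1}}{\rho a_{p+i}}\quad(1\le i\le J-p),\qquad x=\frac{\theta_p}{a_p}-1\le H_p .
$$
Then $\theta_J=\rho a_p\sum_i2^{-is}y_i$. With $R$ from Lemma 2, define
$$
Q=\rho a_p\,R(y)\,\phi_*(x),\qquad \phi_*=\phi_{\rho,H_p,B_2N},
$$
where the constant $B_2\ge1$ is chosen next.

Suppose first that $f>3a_p$. By (A1) and (A3), $x\ge1$ and $0\le\theta_{p+i}\le4\cdot2^{id}xa_p$. Thus $|y_i|\le(2^{d+s}x)^{i+1}$, and the weight bound gives $|R(y)|\le(ex)^{BN}$. Take $B_2$ to be this $B$ plus one. Lemma 1(c) gives $|Q|\le\rho a_pe^{-N}$, which is (4) because $t=0$.

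Suppose now that $f\le3a_p$. By (A1) and (A2), $|\theta_j-f|\le a_j$ for $j\ge p$. In particular $|y_i|\le1$ for $i\ge1$.

* If $t\le\rho a_p/2$, then also $|y_0|\le1$ and $x\ge-\rho$. Hence $|\rho a_pR(y)-t|\le3\rho a_p/N$ and $\phi_*(x)\in[0,1]$. When $t>0$ we have $x\le0$, so $t(1-\phi_*(x))\le\rho a_pe^{-N}$. This proves (4).
* If $t>\rho a_p/2$, then $|y_0|\le t/a_p$ and $-2t/a_p\le x\le0$. Hence $|R(y)|\le(et/a_p)^{BN}$, and Lemma 1(d) proves (5).

As a linear form in $z$, the variable $y_i$ has norm at most $(2^{d+s}A_p/a_p)^{i+1}$. So $R(y)$ has size at most $BN(1+\log(A_p/a_p))\le BNa_p^{-\lambda}$. The affine form $x/H_p$ has norm at most one. By (F2), $\phi_*(x)$ therefore has size at most $BN\sqrt{\rho H_p}=B\rho Na_p^{-\lambda}$. This proves the size bound for $Q$.

**Step 2: the product of cutoffs.** For $m\le j\le p$, put $x_j=\theta_j/a_j+3$ and $\phi_j=\phi_{\rho,H_j,k_j}$. Define
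$$
G=\prod_{j=m}^p\big(1-\phi_j(x_j)\big),\qquad P_m=GQ-(1-G)\theta_J .
$$
As in Step 1, $\phi_j(x_j)$ has size at most $B\rho k_ja_j^{-\lambda}$. Also $\theta_J=A_Jz_J$ with $\log A_J\le B\log(2N/a_p)$. The size bound for $P_m$ follows. By (A1) and the assumption $\theta_j\le3A_j$,
$$
2-t/a_j\le x_j\le H_j. \tag{6}
$$

**Step 3: the error when $t\le\rho a_p/2$.** By (6), every factor of $G$ lies in $[0,1]$. We have
$$
P_m-t=G(Q-t)-(1-G)(\theta_J+t),
$$
and (4) bounds the first term. If $f<-a_J$, then $|\theta_J+t|\le a_J$ by (A1) and (A2), which bounds the second.

If $f\ge-a_J$, then all $x_j\ge1$. Conditions (A1) and (A3) give $|\theta_J+t|\le2^{(J-j)d}a_jx_j$ for each $j\in[m,p]$. Lemma 1(c) gives $1-G\le\sum_je^{-k_j}/x_j$. Since $k_j\ge Na_j/a_p\ge2^{(J-j)s}/2$,
$$
(1-G)\,|\theta_J+t|\le a_J\sum_{i\ge0}2^{i(d+s)}\exp(-2^{is}/2)\le Ba_p/N .
$$

**Step 4: the error when $t>\rho a_p/2$.** Here $|\theta_J+t|\le a_J$, and
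$$
P_m-t=G(Q+\theta_J)-(\theta_J+t).
$$
Let $i$ be the smallest index in $[m,p]$ with $4a_i\le t$. It exists because $p$ qualifies. Minimality and $t\le5a_m$ give $t\le8a_i$. By (A1) and (A2), $x_i\in[-6,0]$. So the $i$th factor of $G$ lies in $[0,e^{-k_i}]$.

Let $\mathcal J=\{j\in[m,p]:t>\rho a_j/2\}$. This set contains $p$ but not $i$, and its elements satisfy $a_j/a_i<16/\rho$. By (6), the factors with $j\notin\mathcal J$ lie in $[0,1]$. We bound the remaining factors by (6) and Lemma 1(a),(d). We bound $Q+\theta_J$ by (5) and $|\theta_J|\le2t$. Since $k_p=N$, this gives
$$
|G(Q+\theta_J)|\le a_p\exp\Big(-k_i+B\sum_{j\in\mathcal J}k_j\sqrt{\rho t/a_j}\Big).
$$
The sum is dominated by a geometric series of ratio at most $2^{-s/2}$:
$$
\sum_{j\in\mathcal J}k_j\sqrt{\rho t/a_j}\le k_i\sqrt{8\rho}\sum_{j\in\mathcal J}(a_j/a_i)^{\gamma-1/2}\le Bk_i\rho^{1-\gamma}=Bk_i/B_* .
$$
For $B_*$ large enough, $|G(Q+\theta_J)|\le a_pe^{-k_i/2}\le2a_p/N$, because $k_i\ge N$. ∎

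### 4.3. Proof of Theorem 2

We first build an estimator $T_M$ for a given $M\le2$. Split the observations into three subsamples of size $n_1=\lfloor n/3\rfloor$. Let $h$ be the smallest power of $1/2$ for which
$$
n_1h^d\Delta^2\ge100\ell,\qquad\text{where }\Delta=2L(2\sqrt d\,h)^s. \tag{7}
$$
Then $h\asymp(\ell/n)^{1/(2s+d)}$ and $\Delta\asymp\delta$. Put
$$
\tau=\min(M,1),\qquad \eta=(M-\tau)/\Delta,\qquad K=\lfloor\ell/30\rfloor,\qquad \beta=b/\delta\in[\ell^{-1/\lambda},1].
$$

**Step 1: tuning.** Let $p_0$ be the smallest $p\ge0$ with $5a_p\Delta\le b$, so that $a_{p_0}\asymp\beta$. Take $\gamma=\min\{2,(1+\lambda)/2\}$ if $\lambda>1$, and $\gamma=1+(p_0+1)^{-1/2}$ if $\lambda=1$. We have
$$
\sum_{j=0}^pk_ja_j^{-\lambda}=Na_p^{-\lambda}\sum_{i=0}^p2^{is(\gamma-\lambda)} .
$$
So for every $p\le p_0$, Proposition 1 gives size at most $WNa_p^{-\lambda}$ and error at most $Wa_p/N$. Here $W\ge1$ is a constant if $\lambda>1$, and $W=\exp(B\sqrt{p_0+1})=\ell^{o(1)}$ if $\lambda=1$.

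If $M-1\ge\delta_*$ and $Ka_{p_0}^\lambda\ge W$, take $p=p_0$ and $N=Ka_p^\lambda/W$. This is allowed because $M-1\ge b$, and hence $\eta\ge5a_p$.

In all other cases $\beta^\lambda\lesssim W/\ell$. We then take $N=1$ and the largest $p\le p_0$ with $Ka_p^\lambda\ge W$. It satisfies $a_p\lesssim(W/\ell)^{1/\lambda}\lesssim W\beta^{1-\lambda}/\ell$.

With either choice, the polynomials $P_m$ have size at most $K$, and
$$
\Delta\,Wa_p/N\lesssim W^2\delta\beta^{1-\lambda}/\ell\lesssim w_n(M)\,e_n(M). \tag{8}
$$
Also $N\le Ka_p$, so $a_J\ge1/(2K)$. Thus $2^J$ and $A_J$ are bounded by fixed powers of $\ell$.

**Step 2: a grid defined by ranks.** Let $h_J=2^{-J}h$. In each coordinate, send $ih_J$ to the order statistic of rank $\lfloor ih_J(n_1+1)\rfloor$ of the $U$'s in the first subsample. Ranks $0$ and $n_1+1$ stand for $0$ and $1$. Linear interpolation defines an increasing bijection of $[0,1]$. Let $\Psi$ be the product of these $d$ maps.

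Given the first subsample, the points $V_i=\Psi^{-1}(U_i)$ from the other two subsamples are independent with law $\mu(\cdot)=C(\Psi(\cdot))$. Their counts in dyadic cubes of side at least $h_J$ are functions of the ranks of the $X_i$. We use only these counts.

Each grid spacing is distributed as a uniform order statistic of rank $n_1h_J+O(1)$. By binomial tail bounds, with probability at least $1-1/n$ all spacings equal $h_J(1+O(\varepsilon))$, where
$$
\varepsilon=\sqrt{\ell/(nh_J)}\le\Delta\sqrt{2^Jh^{d-1}}=o(\delta/\ell).
$$
The last step uses $d\ge2$. We work on this event. On it, $\Psi$ is $2$-Lipschitz and has Jacobian $1+O(\varepsilon)$.

For $0\le j\le J$, let $I_j(u)$ be the dyadic cube of side $2^{-j}h$ containing $u$. Put
$$
f(u)=\frac{q(\Psi u)-\tau}{\Delta},\qquad \theta_j(u)=\frac1\Delta\Big(\frac{\mu(I_j(u))}{|I_j(u)|}-\tau\Big).
$$
The oscillation of $f$ on $I=I_j(u)$ is at most $a_j/2$. Uniformly in $u$ and $j$,
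$$
\theta_j(u)=\frac1{|I|}\int_If+\frac{\nu(\Psi I)}{\Delta|I|}+o(a_J). \tag{9}
$$
This gives (A1). If $f(u)<\eta-a_j$, then $q<M$ on $\Psi I$, so $\nu(\Psi I)=0$ and (A2) follows. If $f(u)\ge-a_i$, then (9) shows that $\theta_j+2a_i\ge0$ on every level-$j$ subcube of $I_i(u)$. These $2^{(j-i)d}$ numbers have average $\theta_i(u)+2a_i$, which gives (A3). So $(f(u),\theta_0(u),\dots,\theta_J(u))$ is admissible for every $u$.

Since $(\tau-q)_+=(\tau-c)_+$ almost everywhere, a change of variables gives
$$
\Big|\Delta\int f_--\mathrm{Ccor}(C)\Big|\le(1-M)_++B\varepsilon. \tag{10}
$$

**Step 3: choosing a polynomial at each point.** Let $\hat\theta_j$ be the empirical version of $\theta_j$ from the second subsample. If $\theta_j\le3A_j$ on a cube $I$, then $\mu(I)\le2|I|$, because $\Delta A_J\to0$. Bernstein's binomial inequality and (7) then give
$$
\Pr(|\hat\theta_j-\theta_j|\ge A_j)\le2\exp(-n_1h^d\Delta^2/5)\le2n^{-20}.
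$$
If $\theta_j>3A_j$, stochastic monotonicity of the binomial law gives the same bound for $\Pr(\hat\theta_j\le2A_j)$. There are at most $n$ cubes. With probability at least $1-1/n$ none of these events occurs, and we work on this event too.

On it, $\hat\theta_j>2A_j$ implies $\theta_j>A_j\ge a_j$. By (A2),
$$
\hat\theta_j(u)>2A_j\quad\Longrightarrow\quad f(u)\ge\min(\eta-a_j,0). \tag{11}
$$
Choose a polynomial $P^u$ by the first rule that applies.

1. If $\hat\theta_0(u)<-3$, take $P^u=-\theta_J=-A_Jz_J$. Here $\theta_0<-2$, so $f<-1$ by (A1). Hence $|P^u-f_-|\le a_J$.
2. If $\hat\theta_j(u)>2A_j$ for some $j\in[p,J]$, take $P^u=0$. By (11), $f_-\le(a_p-\eta)_+\le a_p/N$.
3. Otherwise, let $m\le p$ be the smallest index such that $\hat\theta_j(u)\le2A_j$ for all $j\in[m,J]$, and take $P^u=P_m$.

Under rule 3, $\theta_j\le3A_j$ for $j\ge m$. If $m\ge1$, then (11) at level $m-1$ gives $f\ge-2a_m$. If $m=0$, then $\theta_0\ge-4$, and (A2) gives $f\ge-5$. So Proposition 1 applies, and $|z_j|\le6$ for $j\ge m$.

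In every case,
$$
|P^u(z(u))-f_-(u)|\le Wa_p/N. \tag{12}
$$

**Step 4: unbiased estimation.** Divide the third subsample into $K$ groups of size $n_2=\lfloor n_1/K\rfloor\ge n_1/\ell$. Let $\hat z_j^{(g)}(u)$ be the empirical version of $z_j(u)$ from group $g$. Form $\hat P^u$ by replacing each monomial $z_{j_1}\cdots z_{j_k}$ of $P^u$ with $\hat z_{j_1}^{(1)}(u)\cdots\hat z_{j_k}^{(k)}(u)$. Define
$$
\tilde T_M=\Delta\int\hat P^u\,du,
$$
and let $T_M$ be its truncation to $[0,1]$.

Condition on the first two subsamples. The mean of $\tilde T_M$ is $\Delta\int P^u(z(u))\,du$. By (8), (10) and (12), and since $e_n(M)\ge\delta/\ell$, its bias is at most
$$
r(M):=(1-M)_++B\,w_n(M)\,e_n(M).
$$

For the variance, fix one of the at most $p+2$ nonzero polynomials in use, and let $E$ be the set where it is chosen. For one of its monomials, let
$$
Y=\int_E\prod_{g=1}^k\hat z^{(g)}_{j_g}(u)\,du .
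$$
Every cube $I$ involved has $\mu(I)\le2|I|$. Each factor therefore has variance at most $2/(n_2h^d\Delta^2)\le1$. Under rule 3 its second moment is at most $37$. Under rule 1 there is only one factor.

Fix all groups except $g$. Let $\Lambda$ be $1_E$ times the product of the other factors, so that $\mathbb E\Lambda(u)^2\le37^{k-1}$. Let $\bar\Lambda$ be the average of $\Lambda$ on each cube of level $j_g$. Up to an additive constant,
$$
Y=\frac1{n_2\Delta A_{j_g}}\sum_{i\in\text{group }g}\bar\Lambda(V_i).
$$
Its conditional variance is at most $\int\bar\Lambda^2d\mu/(n_2\Delta^2)\le2\int\Lambda^2/(n_2\Delta^2)$. By (F3), $\mathrm{Var}(\Delta Y)\le2K\,37^K/n_2$.

Each polynomial in use has norm at most $e^K$. Since $e\sqrt{37}<e^3$ and $K\le\ell/30$, the standard deviation of $\tilde T_M$ is at most
$$
(p+2)\,e^K\sqrt{2K\,37^K/n_2}\le n^{-3/8}.
$$
The two exceptional events have total probability at most $2/n$. We conclude that
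$$
\sup_{C\in\mathfrak C(M)}\mathbb E\big(|T_M-\mathrm{Ccor}(C)|-r(M)\big)_+\le n^{-1/3}. \tag{13}
$$

**Step 5: removing the dependence on $M$.** We use a version of the method of Lepski (1991). Let $\mathcal M$ consist of $1$ and the numbers $1\pm2^i\delta_*$, $i\ge0$, that lie in $(0,2]$. It has $O(\ell)$ elements. Start from the value $0$ and run through $M'\in\mathcal M$ in decreasing order. At each step, move the current value to the nearest point of
$$
[T_{M'}-r(M'),\ T_{M'}+r(M')].
$$
The final value is $\widehat{\mathrm{Ccor}}$, and it lies in $[0,1]$.

Let $C\in\mathfrak C(M)$ for some $M>0$. If $M<\min\mathcal M$, then $1-M\ge1/2$ and the bound is trivial. Otherwise let $M_0$ be the largest element of $\mathcal M$ not exceeding $M$. Passing from $M$ to $M_0$ changes $b$ by at most a factor of two. If $M<1$, we also have $1-M_0\le\max\{\delta_*,2(1-M)\}$ and $e_n(M)=\delta_*$. Hence $r(M_0)\lesssim r(M)$.

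Let $D_{M'}$ be the distance from $\mathrm{Ccor}(C)$ to the interval for $M'$. After the step for $M_0$, the error is at most $2r(M_0)+D_{M_0}$. Projection onto an interval is $1$-Lipschitz, so each later step adds at most $D_{M'}$. Since $C\in\mathfrak C(M')$ for all $M'\le M_0$, inequality (13) gives
$$
\mathbb E|\widehat{\mathrm{Ccor}}-\mathrm{Ccor}(C)|\le2r(M_0)+B\ell\,n^{-1/3}.
$$
The last term is negligible, because $e_n(M)\ge\delta/\ell\ge n^{-1/4}/\ell$. ∎

## 5. DISCUSSIONS AND CONCLUSIONS

The risk bound of Ding and Li holds in a stronger form under weaker assumptions. Ranks suffice, singular mass is allowed where the density reaches the threshold, and the threshold can be lowered to $1$ but to no smaller constant. For $d>2s$ the cost of lowering it to $1$ is a factor of exact order $(\log n)^{(d-2s)/(2s+d)}$.

One case is not settled up to constants. For $(s,d)=(1,2)$ and $|M-1|<\delta$, our bounds can differ by a factor of up to $\exp(B\sqrt{\log\log n})$. In that case the lower bound is the same at every scale $b$, and the sizes of the cutoffs no longer form a convergent geometric series. We do not know whether some extra factor is necessary.

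The proof uses averages with nonnegative weights, so smoothness $s>1$ near $M=1$ would need a different argument. The constants in the construction are large, and we make no claim about its performance at moderate sample sizes.
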